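# The Price of Point-wise Trust under Arbitrary Label Noise: Near-Optimal Rates for Every Class, Known Marginal and Target

Claude

*Autonomous unpublished manuscript*

## Abstract

A label coverage hypothesis either commits to a label or returns both labels. We ask how often it must return both if every commitment is to agree with the Bayes classifier. We assume that the marginal distribution is known and that a countable class $\mathcal H$ contains the Bayes classifier, or more generally a target with excess risk at most a known $\eta$. The label noise is arbitrary, and each abstention is weighted by the label margin at that point.

For every class, marginal and target, we determine the optimal abstention cost, in the worst case over the noise, up to a polylogarithmic factor in the sample size. It is the sum of two terms. One is given by the metric entropy of the *unions* of the regions where hypotheses disagree with the target. The other is a disagreement mass at radius $\eta+1/n$. A single learner attains this rate at all targets.

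For halfspaces under the uniform distribution on $[0,1]^d$, with $d\ge2$ and $\eta=0$, the rate is $n^{-\min\{1/2,\,2/(d+1)\}}$ up to logarithms. Abstaining wherever hypotheses of low empirical error disagree cannot improve on $n^{-1/(d+1)}$.

## 1 INTRODUCTION

A small average error says little about the prediction that one individual receives. Ananthakrishnan et al. [2021] proposed a framework for guarantees on single points and regions, and studied which prior knowledge makes them attainable. One of their settings combines probabilistic labels, plentiful unlabelled data, and a function class that approximates the distribution well. There they certify a region through its *decisiveness*, which measures how closely the hypotheses of low empirical error agree on it.

Decisiveness gives a sufficient condition for trust. It leaves open how much of the domain can be trusted by the best possible method. We answer this question, up to logarithmic factors, for a known marginal and unrestricted noise.

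- **A characterization.** We prove upper and lower bounds that match at each class, marginal and target (Theorems 1 and 2). The class may have infinite VC dimension. The entropy that matters is that of the unions of disagreement regions, which can be far larger than the entropy of the class.
- **Simultaneous validity is nearly free.** Our learner is valid at all points at once, with high probability. The lower bound applies even to learners that are only valid at each fixed point with probability $7/8$.
- **Explicit rates.** Under the uniform marginal, linear decision boundaries are as hard to trust as twice differentiable ones (Corollary 2). For $d\ge 3$, methods based on low empirical error need at least the square of the optimal number of labels, up to logarithms (Example 1).

## 2 RELATED WORK

**Conformal learning.** Non-trivial point-wise coverage is impossible without assumptions [Vovk, 2013, Lei and Wasserman, 2014]. Foygel Barber et al. [2021] obtain a similar limitation for coverage on all regions of a given mass. Ananthakrishnan et al. [2021] give positive results under several assumptions. Reeve et al. [2023] find minimax rates for the related problem of subgroup selection under Hölder smoothness. We treat arbitrary function classes.

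**Selective classification.** Error-free prediction with abstention was studied for noiseless labels by Rivest and Sloan [1988] and El-Yaniv and Wiener [2010]. Its worst-case rate is governed by the star number [Hanneke and Yang, 2015, Hanneke, 2016]. Jiang [2026] determines the minimax rates between this model and PAC learning.

The closest work with noisy labels is by Wiener and El-Yaniv [2015] and Gelbhart and El-Yaniv [2019], whose algorithms LESS and ILESS compete with the best hypothesis in the class. The former analysis needs a Bernstein condition. The latter bounds the unweighted abstention mass by the disagreement coefficient times $\tilde O(L_P(h^*)+\mathrm{VC}(\mathcal H)/n)$, which does not vanish when the Bayes risk is positive. These works do not need a known $\eta$. Given one, we obtain matching bounds with no condition on the noise or the VC dimension.

**Techniques.** Metric entropy characterizes ordinary learning under a fixed marginal [Benedek and Itai, 1991]. The link between the star number and closures of a class appears in Hanneke [2024].

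Our main debt is to work on code sparsification by Brakensiek and Guruswami [2025]; see also Lovett et al. [2026]. Building on Gilmer [2022], they show that a sparse random member of a set family has small entropy, because unions of independent copies would otherwise be too numerous. They combine this with a minimax argument. Lemmas 5 and 6 follow that plan. Their counting uses the VC dimension of the unions, which may be infinite here, so we replace it with a resampling argument that needs only metric entropy. We also use chaining with information bounds [Asadi et al., 2018] and the passage from global to local packings of Yang and Barron [1999].

## 3 SETUP

Let $P$ be a distribution over $\mathcal X\times\{0,1\}$ with marginal $P_X$ and conditional labelling function $\ell_P(x)=P(Y=1\mid X=x)$. Its *margin* is $w_P=|2\ell_P-1|$. For measurable $w:\mathcal X\to[0,1]$, write
$$\mu_w(A)=\int_A w\,dP_X .$$
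The *excess risk* of a classifier $h$ is its error $L_P(h)$ minus the Bayes risk.

The class $\mathcal H$ is a countable set of measurable classifiers. Countability keeps unions measurable. As is customary, we do not discuss the measurability of choices made inside a learner.

A learner knows $\mathcal H$, $P_X$ and $\eta\ge0$, and receives $n\ge8$ i.i.d. labelled examples. It returns a label coverage hypothesis $c$, which assigns a nonempty set $c(x)\subseteq\{0,1\}$ to each point. A *target* for $P$ is any $h^*\in\mathcal H$ with excess risk at most $\eta$. In particular, a hypothesis with error at most $\eta$ is a target.

**Definition 1 (Validity).** A learner is *$\delta$-valid* if, for every $P$ with marginal $P_X$, with probability at least $1-\delta$ we have $h^*(x)\in c(x)$ for all targets $h^*$ and all $x$. It is *weakly valid* if $\Pr[h^*(x)\notin c(x)]\le1/8$ for every such $P$, every target $h^*$ and every fixed $x$.

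Suppose $h^*(x)\in c(x)$ everywhere. Then on every region, including one chosen after seeing the data, the miscoverage of $c$ is at most the error of $h^*$.

Points with $\ell_P(x)=1/2$ add no hidden requirement to weak validity. Any Bayes classifier $h$ is the unique one for $(1-t)\ell_P+th$, and we may let $t\to0$.

**Definition 2 (Non-triviality).** Let $U_c=\{x:c(x)=\{0,1\}\}$. The *cost* of $c$ is
$$\mathrm{cost}_P(c)=\mu_{w_P}(U_c).$$

For deterministic labels this is the mass of the trivial coverage sets. In general it is twice the excess risk incurred by guessing on $U_c$. Some weighting is necessary, since for $\ell_P\equiv1/2$ every hypothesis is a target.

Let $D(h,g)=\{x:h(x)\ne g(x)\}$. Once $h^*$ is fixed, we abbreviate $D_h=D(h,h^*)$.

**Definition 3 (Complexity of a target).** Let
$$\mathcal U=\Big\{\bigcup_{h\in V}D_h : V\subseteq\mathcal H\Big\}.$$
Let $M(\varepsilon)$ be the largest number, possibly infinite, of members of $\mathcal U$ whose pairwise distances $P_X(D\triangle D')$ are all at least $\varepsilon$. Define
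$$\rho_n=\sup_{\varepsilon\ge1/n}\min\left\{\varepsilon,\sqrt{\frac{\varepsilon\ln M(\varepsilon)}{n}}\right\},\qquad 
\Phi(r)=\sup_{w:\mathcal X\to[0,1]}\ \mu_w\Big(\bigcup_{h:\ \mu_w(D_h)\le r}D_h\Big).$$

Both quantities depend only on $(\mathcal H,P_X,h^*)$. If $\ln M(\varepsilon)\asymp\varepsilon^{-a}$ as $\varepsilon\to0$, then $\rho_n\asymp n^{-\min\{1/2,\,1/(1+a)\}}$. The function $\Phi$ measures the disagreement among hypotheses of excess risk at most $r$, under the least favourable noise.

## 4 OPTIMAL COVERAGE FROM A FUNCTION CLASS

Below, $C$ and $c_0$ are positive universal constants. All proofs are in Appendix A.

**Theorem 1.** For every $\mathcal H$, $P_X$, $\eta\ge0$ and $\delta\in(0,1)$, Algorithm 1 is $\delta$-valid. Moreover, for every $P$ with marginal $P_X$, with probability at least $1-\delta$ its output satisfies, for every target $h^*$,
$$\mathrm{cost}_P(c)\le C\rho_n\ln^4(n/\delta)+16\,\Phi(\eta+1/n).$$

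**Theorem 2.** Fix $\mathcal H$, $P_X$, $\eta\ge0$ and $h^*\in\mathcal H$. Every weakly valid learner satisfies
$$\sup_P\ \mathbb E\,\mathrm{cost}_P(c)\ \ge\ c_0\left(\frac{\rho_n}{\ln n}+\Phi(\eta+1/n)\right).$$
The supremum is over distributions with marginal $P_X$ for which $h^*$ is a Bayes classifier.

Let $R_n(\mathcal H,P_X,h^*)$ be the infimum of this supremum over weakly valid learners, including those tailored to $h^*$. Apply Theorem 1 with $\delta=1/n$. Its failure event contributes at most $\Phi(1/n)$ to the expected cost, by Lemma 3. Hence
$$R_n(\mathcal H,P_X,h^*)=\tilde\Theta\big(\rho_n+\Phi(\eta+1/n)\big),$$
where only universal constants and powers of $\ln n$ are hidden.

### 4.1 THE ALGORITHM

The algorithm maintains a set $V$ of plausible hypotheses, a weight function $u:\mathcal X\to[0,1]$ and a radius $r$. Each round first lowers the weights until the weighted errors of all plausible hypotheses can be estimated to within a small fraction of $r$. It then uses fresh labels to halve $r$.

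**Definition 4 (Reweighting).** Fix $V,u,r$ and a block size $b$, and let $\tau=r/300$. A triple $(g,v,(\varphi_h)_{h\in V})$ with $g\in V$, $0\le v\le u$ and $0\le\varphi_h\le1$ is *admissible* if
$$\sup_{h\in V}\big\|v\mathbf 1_{D(h,g)}-\varphi_h\big\|_{L_1(P_X)}\le\tau,\qquad 
\mathbb E\sup_{h\in V}\frac1b\sum_{i=1}^b\sigma_i\varphi_h(X_i)\le\tau .$$
Here the $X_i\sim P_X$ and the uniform signs $\sigma_i$ are all independent. The *loss* of the triple is the supremum of $\int(u-v)w\,dP_X$ over
$$\mathcal W(g)=\{w:\mathcal X\to[0,1]\ :\ \mu_{uw}(D(h,g))\le2r\ \text{ for all }h\in V\}.$$

Neither admissibility nor loss requires new labels. The choice $v=0$, $\varphi_h=0$ is always admissible.

> **Algorithm 1** Coverage sets by repeated reweighting
>
> **Input:** $\mathcal H$, $P_X$, $\eta$, $\delta$, and $n$ labelled examples.
>
> Set $T=\lfloor\log_2n\rfloor+1$, $k=\lceil8\ln(T/\delta)\rceil$ and $b=\lfloor n/(Tk)\rfloor$.
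>
> Set $V=\mathcal H$, $u\equiv1$ and $r=1$.
>
> **while** $b\ge1$ and $r\ge16\eta+1/n$:
>
> 1. Choose an admissible triple whose loss is within $1/n$ of the infimum.
> 2. Take $k$ unused blocks of $b$ examples. Put $Z_i=1$ if $Y_i=g(X_i)$, and $Z_i=-1$ otherwise.
> 3. For $h\in V$, let $\hat Q(h)$ be a median over the blocks of $\frac1b\sum_i(\varphi_h-\varphi_g)(X_i)Z_i$.
> 4. Set $V\leftarrow\{h\in V:\hat Q(h)\le\inf_V\hat Q+r/4\}$, $u\leftarrow v$ and $r\leftarrow r/2$.
>
> **Return** $c(x)=\{h(x):h\in V\}$.

The main step is to show that the loss is $\tilde O(\rho_n)$ in every round, however small $r$ has become. In outline:

1. By duality, it suffices to handle one probability distribution over $V$ at a time.
2. We remove the points where a random hypothesis disagrees with $h^*$ with probability above a threshold $\theta$. This loses at most $2r/\theta$.
3. On the remaining points, about $1/\theta$ independent disagreement regions overlap little, and their union is learnable. So one region is learnable with an error smaller by a factor of order $\theta$.
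4. The estimation error is therefore $\tilde O(\theta\rho_n)$, and we can take $\theta\approx r/\rho_n$.

**Remark (Finite unlabelled samples).** Validity does not need exact knowledge of $P_X$. Suppose the labelled points are the first $n$ of $N\ge n^2/\delta$ i.i.d. points. Let $\hat P$ have the empirical marginal of this pool and labelling function $\ell_P$.

Given the unordered pool, the labelled sample is within total variation $n^2/N\le\delta$ of $\hat P^n$. By a Chernoff bound, a fixed target has excess risk at most $2\eta+1/n$ under $\hat P$ with probability at least $1-\delta$. Run Algorithm 1 with $\hat P_X$ and this tolerance. With probability at least $1-3\delta$, it covers that target everywhere and satisfies the cost bound for $\hat P$. Our optimality claims concern the known marginal.

## 5 CONSEQUENCES

For a region $B$, let $\rho_n^B$ and $\Phi^B$ be given by Definition 3 with $D_h\cap B$ in place of $D_h$. One learner is near-optimal on all regions of a finite collection.

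**Corollary 1 (Regions).** For every finite collection $\mathcal B$ of regions there is a $\delta$-valid learner such that, with probability at least $1-\delta$, for all targets and all $B\in\mathcal B$,
$$\mu_{w_P}(U_c\cap B)\le C\rho_n^B\ln^4(n|\mathcal B|/\delta)+16\,\Phi^B(\eta+1/n).$$
For each $B$, Theorem 2 holds for the cost on $B$, with $\rho_n^B$ and $\Phi^B$.

A small class can have a large family of unions. On $[0,1]^d$, let $\mathcal H_{\rm lin}$ be the closed halfspaces with rational coefficients. Let $\mathcal H_\Gamma$ consist of the classifiers $\mathbf 1[x_d\le f(x_1,\dots,x_{d-1})]$ for which $f$, its gradient and its Hessian have norm at most $\Gamma$.

**Corollary 2 (Linear and smooth boundaries).** Let $d\ge2$, let $P_X$ be uniform on $[0,1]^d$, and let $\eta\le1$. For every countable $\mathcal H$ with $\mathcal H_{\rm lin}\subseteq\mathcal H\subseteq\mathcal H_{\rm lin}\cup\mathcal H_\Gamma$ and every $h^*\in\mathcal H$,
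$$R_n(\mathcal H,P_X,h^*)=\tilde\Theta\left(n^{-\min\{1/2,\,2/(d+1)\}}+\eta^{2/(d+1)}\right).$$
The constants may depend on $d$, $\Gamma$ and $h^*$.

Ordinary learning of halfspaces has excess risk $O(\sqrt{d/n})$. Under unrestricted noise, asking for point-wise trust thus makes a parametric problem nonparametric.

A *star set* is a set of points $x_1,\dots,x_m$ for which there are $h_0,\dots,h_m\in\mathcal H$ with $D(h_i,h_0)\cap\{x_1,\dots,x_m\}=\{x_i\}$ for all $i\ge1$. The *star number* $s$ is the supremum of the sizes of star sets.

**Corollary 3 (Worst case).** If $1\le s\le\infty$, then
$$\sup_{P_X,\,h^*}R_n(\mathcal H,P_X,h^*)=\tilde\Theta\big(\min\{1,\sqrt{s/n}+s\eta\}\big).$$

## 6 COMPARISON OF METHODS

LESS, ILESS and decisiveness all rest on a set $V_t=\{h\in\mathcal H:L_S(h)\le t\}$, where $L_S$ is the empirical error. The threshold is chosen so that $V_t$ contains the target with high probability. The corresponding point-wise rule is $c(x)=\{h(x):h\in V_t\}$. The next example shows that no such choice of threshold reaches the optimal rate.

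**Example 1.** Take $\mathcal H=\mathcal H_{\rm lin}$, the uniform marginal on $[0,1]^d$ with $d\ge2$, and $\eta=0$. Let $B$ be the central ball of radius $1/4$. Let $\ell_P=0$ on $B$ and $\ell_P=1/2$ elsewhere, so that $h^*\equiv0$ is a target.

- For any data-dependent $t$ with $\Pr[h^*\in V_t]\ge7/8$, the rule based on $V_t$ has expected cost $\Omega(n^{-1/(d+1)})$.
- Algorithm 1 with $\delta=1/n$ has expected cost $\tilde O(n^{-\min\{1/2,\,2/(d+1)\}})$.

## 7 CONCLUSION

With a known marginal and unrestricted noise, the cost of point-wise trust is determined at every target, up to logarithms, by $\rho_n$ and $\Phi$. The lower bound takes the worst case over the noise, so faster rates may be possible under a margin condition or a bound on the Bayes risk. We make no claim of computational efficiency. The exact logarithmic factors and the optimal amount of unlabelled data remain open.

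## A PROOFS

### A.1 USEFUL LEMMAS

Norms are taken with respect to $P_X$. We write $\mathrm{Ent}$ for Shannon entropy in nats.

**Lemma 1.** Let $X_i,\sigma_i$ be as in Definition 4. Let $\omega$ take finitely many values and depend on them arbitrarily. For each value $o$, let $\psi_o:\mathcal X\to[-1,1]$ be measurable. Then for $\lambda\in(0,1]$,
$$\mathbb E\,\frac1b\sum_{i=1}^b\sigma_i\psi_\omega(X_i)\le\lambda\,\mathbb E\|\psi_\omega\|_2^2+\frac{\mathrm{Ent}(\omega)}{\lambda b}.$$

*Proof.* Put $W_o=\lambda\sum_i\sigma_i\psi_o(X_i)-b\lambda^2\|\psi_o\|_2^2$ and $p(o)=\Pr[\omega=o]$. Since $\cosh t\le1+t^2$ for $|t|\le1$, we have $\mathbb Ee^{W_o}\le1$. Thus
$$\mathbb E[p(\omega)e^{W_\omega}]\le\sum_op(o)\,\mathbb Ee^{W_o}\le1.$$
Jensen's inequality gives $\mathbb EW_\omega\le\mathrm{Ent}(\omega)$. ∎

**Lemma 2 (Fano's inequality).** If $N\ge2$ distributions have pairwise KL divergences at most $(\ln N)/8$, then every test between them has average error at least $1/4$.

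*Proof.* Let $p$ be the average success probability. By data processing, $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(1/N))\le(\ln N)/8$. Suppose $p\ge3/4$. Then the left side exceeds $0.13$ if $N=2$, and exceeds $\frac34\ln N-0.57$ if $N\ge3$. Both values exceed $(\ln N)/8$, a contradiction. ∎

Let $\Delta=P_X(\bigcup_{h\in\mathcal H}D_h)$. Every output of Algorithm 1 has cost at most $\Delta$.

**Lemma 3.**

(a) $\Phi$ is nondecreasing, $\Phi(\lambda r)\le\lambda\Phi(r)$ for $\lambda\ge1$, and $\Phi(r)\ge\min\{r,\Delta\}$.

(b) If $\Delta\ge1/n$, then $\rho_n\ge0.8/n$ and $\rho_n\ge0.8\,\Delta/\sqrt n$.

*Proof.* (a) Monotonicity is immediate. For the second claim, replace $w$ by $w/\lambda$. For the third, we may assume $\Delta>0$ and take $w\equiv\min\{1,r/\Delta\}$.

(b) The empty union and the full union are at distance $\Delta$. So $M(\varepsilon)\ge2$ for $\varepsilon\le\Delta$. Take $\varepsilon=1/n$ and $\varepsilon=\Delta$, and use $\sqrt{\ln2}>0.8$. ∎

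**Lemma 4 (Learning unions).** Assume $\Delta\ge1/n$. Fix a measurable set $K$ and $0\le m\le n$. There is a deterministic rule which, for any $D\in\mathcal U$, maps $m$ i.i.d. points labelled by $D\cap K$ to a set $\hat D$ with
$$\mathbb E\,P_X\big(\hat D\triangle(D\cap K)\big)\le8\rho_n\sqrt{n/(m+1)}.$$

*Proof.* For $m=0$, output $\emptyset$ and use Lemma 3(b).

For $m\ge1$, let $\varepsilon=2\rho_n\sqrt{n/m}$. Then $\varepsilon\ge1/n$ and $\varepsilon>\rho_n$. By the definition of $\rho_n$,
$$\ln M(\varepsilon)\le n\rho_n^2/\varepsilon=m\varepsilon/4.$$
Take a maximal $\varepsilon$-separated subset of $\mathcal U$ and intersect its members with $K$. Output one that makes the fewest mistakes on the sample.

For a candidate $F$, let $d_F$ be its distance to $D\cap K$ and $N_F$ its number of mistakes. With $\gamma=1-1/e$,
$$\mathbb Ee^{\gamma md_F-N_F}=e^{\gamma md_F}(1-\gamma d_F)^m\le1.$$
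Summing over candidates and applying Jensen's inequality gives
$$\gamma m\,\mathbb Ed_{\hat D}\le\mathbb EN_{\hat D}+\ln M(\varepsilon).$$
Some candidate has $d_F<\varepsilon$, so $\mathbb EN_{\hat D}\le m\varepsilon$. Therefore $\mathbb Ed_{\hat D}\le2.5\,\varepsilon\le8\rho_n\sqrt{n/(m+1)}$. ∎

### A.2 A REWEIGHTING WITH SMALL LOSS

In this section we assume $\Delta\ge1/n$.

Let $\mathbf h$ be a random hypothesis with finitely many values, and let $\theta>0$. Define
$$\pi(x)=\Pr[x\in D_{\mathbf h}],\qquad K=\{x:\pi(x)\le\theta\},\qquad A=D_{\mathbf h}\cap K.$$
Let $G=(G_1,\dots,G_n)\sim P_X^n$ be independent of $\mathbf h$. For $0\le m\le n$, put
$$\omega_m=(\mathbf 1_A(G_i))_{i\le m},\qquad a_m(x)=\Pr[x\in A\mid G,\omega_m],\qquad e_m=\mathbb E\int a_m(1-a_m)\,dP_X.$$
The function $a_m$ depends on $G$ only through $G_1,\dots,G_m$. For each $x$, the sequence $a_m(x)$ consists of conditional expectations of $\mathbf 1_A(x)$ along increasing $\sigma$-algebras. Consequently,
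$$\mathbb E\|\mathbf 1_A-a_m\|_1=2e_m,\qquad\mathbb E\|a_m-a_j\|_2^2\le e_j\quad(j\le m).\tag{1}$$

**Lemma 5 (Sparse regions are easier to learn).** For $0\le m\le n$ and $\Lambda>0$,
$$e_m\le64\,\theta\rho_n\sqrt{n/(m+1)},\qquad \mathrm{Ent}(\omega_m\mid G)\le2\Lambda\sum_{i<m}e_i+m\exp(-\Lambda).$$

*Proof.* Let $t=\lceil1/(4\theta)\rceil$. Draw independent copies $A_1,\dots,A_t$ of $A$, independently of $G$. For each $j$, independently draw $A'_j$ from the law of $A$ conditioned on agreeing with $A_j$ at $G_1,\dots,G_m$. Given $G$, the pairs $(A_j,A_j')$ are i.i.d., and each member of a pair has the law of $A$.

Let $E=\bigcup_jA_j$ and $E'=\bigcup_jA'_j$. Each is a member of $\mathcal U$ intersected with $K$, and each is independent of $G$. They give the same labels to $G_1,\dots,G_m$, so the rule of Lemma 4 returns the same set for both. By the triangle inequality,
$$\mathbb E\,P_X(E\triangle E')\le16\rho_n\sqrt{n/(m+1)}.\tag{2}$$

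Now fix $G$ and $x\in K$. For each $j$, consider the event that $x\in A_j\triangle A_j'$ and that $x\notin A_i\cup A_i'$ for all $i\ne j$. These $t$ events are disjoint, and each implies $x\in E\triangle E'$. Each has conditional probability at least
$$\Pr[x\in A_1\triangle A_1'\mid G]\cdot\big(1-2\theta(t-1)\big).$$
The first factor equals $2\,\mathbb E[a_m(x)(1-a_m(x))\mid G]$, and the second is at least $1/2$. Also, $a_m$ vanishes outside $K$. Integrating gives
$$\mathbb E\,P_X(E\triangle E')\ge te_m\ge e_m/(4\theta).$$
Together with (2), this proves the first claim.

For the second, let $q\in[0,1]$ and $y=\min\{q,1-q\}$. The entropy of $\mathrm{Ber}(q)$ is at most
$$y\,(1+\ln(1/y))\le\Lambda y+\exp(-\Lambda)\le2\Lambda q(1-q)+\exp(-\Lambda),$$
where the first inequality is the tangent bound at $y=\exp(-\Lambda)$. Given $G$ and $\omega_i$, the next bit is Bernoulli with parameter $q=a_i(G_{i+1})$. Since $G_{i+1}$ is independent of the function $a_i$, we have $\mathbb E\,q(1-q)=e_i$. The chain rule completes the proof. ∎

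**Lemma 6 (Reweighting).** Let $h^*\in V\subseteq\mathcal H$, $u:\mathcal X\to[0,1]$, $r\ge1/n$ and $1\le b\le n$. There is an admissible triple with $g=h^*$ and loss at most $C\rho_n\sqrt{n/b}\,\ln^2n$.

*Proof.* With $T$ as in Algorithm 1, set
$$\beta=\rho_n\sqrt{n/b},\qquad\Lambda=\ln(1200n^2),\qquad\theta=\frac{\tau}{1200\,T\Lambda\beta}.$$
We find an admissible triple with loss at most $2r/\theta=O(\beta\ln^2n)$.

**1. Reduction to one distribution over hypotheses.** Consider all $(v,(\varphi_h)_{h\in V})$ with $0\le v\le u$ and $0\le\varphi_h\le1$. This set is convex, and it is compact in the product of the weak topologies of $L_2(P_X)$. We impose three kinds of constraints:

- (i) $\int(u-v)w\,dP_X\le2r/\theta$, for each $w\in\mathcal W(h^*)$.
- (ii) $\|v\mathbf 1_{D_h}-\varphi_h\|_1\le\tau$, for each $h\in V$.
- (iii) $\mathbb E\frac1b\sum_i\sigma_i\varphi_{\hat h}(X_i)\le\tau$, for each measurable rule $\hat h=\hat h(X_1,\sigma_1,\dots,X_b,\sigma_b)$ with finitely many values in $V$.

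Since $V$ is countable, monotone convergence shows that (iii) implies the second admissibility condition.

Each left side is convex, norm-continuous and depends on finitely many coordinates. It is therefore lower semicontinuous in our topology. By compactness, it suffices to satisfy any finite set of constraints. By the minimax theorem [Sion, 1958], it then suffices to satisfy any one convex combination of finitely many constraints.

Fix such a combination and normalize its coefficients within each kind. If a kind has total coefficient zero, use an arbitrary constraint of that kind. We obtain:

- a function $\bar w\in\mathcal W(h^*)$, because this set is convex;
- a random hypothesis $\mathbf h_1$, independent of $(X_i,\sigma_i)_{i\le b}$;
- a randomized rule $\mathbf h_2$, which may depend on $(X_i,\sigma_i)_{i\le b}$.

We will satisfy all three averaged constraints. Let $\mathbf h$ be $\mathbf h_1$ or $\mathbf h_2$ according to an independent fair coin. Define $\pi,K,A,a_m$ as before Lemma 5, with $G$ independent of all these variables.

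**2. The weights.** Put $v=u\mathbf 1_K$. Then
$$\int(u-v)\bar w\,dP_X\le\frac1\theta\int\pi u\bar w\,dP_X=\frac1\theta\,\mathbb E\,\mu_{u\bar w}(D_{\mathbf h})\le\frac{2r}\theta .$$
This is the averaged constraint (i).

**3. The approximations.** Let $m_*$ be the largest power of two not exceeding $b$. Set $\varphi_h=v\,\mathbb E[a_{m_*}\mid\mathbf h=h]$ on the support of $\mathbf h$, and $\varphi_h=0$ elsewhere. Lemma 5 gives
$$e_m\le64\,\theta\beta\sqrt{b/(m+1)}.\tag{3}$$
Since $v\mathbf 1_{D_{\mathbf h}}=v\mathbf 1_A$, Jensen's inequality and (1) yield
$$\mathbb E\|v\mathbf 1_{D_{\mathbf h}}-\varphi_{\mathbf h}\|_1\le2e_{m_*}\le182\,\theta\beta\le\tau/2.$$
The coin selects $\mathbf h_1$ with probability $1/2$, so the averaged constraint (ii) holds.

**4. The correlation with the signs.** Write $\xi(f)=\frac1b\sum_i\sigma_if(X_i)$. Independence of $G$ gives $\mathbb E\xi(\varphi_{\mathbf h})=\mathbb E\xi(va_{m_*})$. The function $a_0$ is deterministic, so $\mathbb E\xi(va_0)=0$. Hence
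$$\mathbb E\xi(\varphi_{\mathbf h})=\sum_{m\in\{1,2,4,\dots,m_*\}}\mathbb E\,\xi\big(v(a_m-a_{\lfloor m/2\rfloor})\big).$$

Given $G$, the function in the term indexed by $m$ is determined by $\omega_m$. Apply Lemma 1 conditionally on $G$, with $\lambda=\sqrt{m/b}$. By (1), this term is at most
$$\sqrt{m/b}\;e_{\lfloor m/2\rfloor}+\frac{\mathrm{Ent}(\omega_m\mid G)}{\sqrt{mb}}.$$
By (3), the first summand is at most $91\,\theta\beta$, and $\sum_{i<m}e_i\le128\,\theta\beta\sqrt{mb}$. By Lemma 5, the second summand is then at most $256\Lambda\theta\beta+\exp(-\Lambda)$.

There are at most $T\le n$ terms, and $\tau\ge1/(300n)$. Therefore
$$\mathbb E\xi(\varphi_{\mathbf h})\le300\,T\Lambda\theta\beta+\frac1{1200n}\le\frac\tau2 .$$
Finally, $\mathbb E\xi(\varphi_{\mathbf h_1})=0$ by independence. Thus $\mathbb E\xi(\varphi_{\mathbf h_2})\le\tau$, which is the averaged constraint (iii). ∎

### A.3 THE UPPER BOUND

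*Proof of Theorem 1.* There are at most $T$ rounds, so the algorithm has enough examples. The set $V$ never becomes empty.

**1. The estimates are accurate.** Consider one round and condition on the earlier ones. Define
$$Q(h)=\mathbb E\big[v(X)\big(\mathbf 1[h(X)\ne Y]-\mathbf 1[g(X)\ne Y]\big)\big]=\mathbb E\big[v(X)\mathbf 1_{D(h,g)}(X)Z\big].$$
By admissibility, the mean of $(\varphi_h-\varphi_g)(X)Z$ is within $2\tau$ of $Q(h)$.

For one block, let $\zeta_h$ be the empirical mean of $\varphi_h(X)Z$ minus its expectation. Given the data, the products $\sigma_iZ_i$ are independent uniform signs. Symmetrization therefore bounds both $\mathbb E\sup_h\zeta_h$ and $\mathbb E\sup_h(-\zeta_h)$ by $2\tau$. It follows that $\mathbb E\sup_h|\zeta_h-\zeta_g|\le4\tau$.

By Markov's inequality, with probability at least $3/4$ the block estimates every $Q(h)$ to within $18\tau\le r/16$. By Hoeffding's inequality, more than half of the blocks do so, except with probability $\exp(-k/8)\le\delta/T$. Thus, with probability at least $1-\delta$, every round satisfies
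$$\sup_{h\in V}|\hat Q(h)-Q(h)|\le r/16.\tag{4}$$
Assume this event, which does not refer to any target. Fix a target $h^*$ and write $w=w_P$.

**2. The target survives and the radius halves.** We show by induction that
$$h^*\in V\quad\text{and}\quad\mu_{uw}(D_h)\le r\ \text{ for all }h\in V.\tag{5}$$
This holds initially. Let $F=\{x:(2h^*(x)-1)(2\ell_P(x)-1)<0\}$. Then $\mu_w(F)$ is the excess risk of $h^*$. In any executed round, $\mu_w(F)\le\eta\le r/16$, so
$$Q(h)-Q(h^*)=\mu_{vw}(D_h)-2\mu_{vw}(D_h\cap F)\ge\mu_{vw}(D_h)-r/8.$$
With (4), this gives
$$\hat Q(h)-\hat Q(h^*)\ge\mu_{vw}(D_h)-r/4\qquad\text{for all }h\in V.$$
The right side is at least $-r/4$, so $h^*$ survives. For a surviving $h$ the left side is at most $r/4$, so $\mu_{vw}(D_h)\le r/2$. This proves (5), and hence validity.

**3. The cost is small.** If $\Delta<1/n$, the cost is at most $\Delta\le\Phi(1/n)$ by Lemma 3(a). Assume $\Delta\ge1/n$. If $b=0$, then $n<Tk=O(\ln^2(n/\delta))$, and Lemma 3(b) bounds the cost by $\Delta=O(\rho_n\ln(n/\delta))$.

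Otherwise $n/b\le2Tk=O(\ln^2(n/\delta))$. Since $h^*\in V$, Lemma 6 applies in every round. As $1/n=O(\rho_n)$, each chosen triple has loss $O(\rho_n\ln^3(n/\delta))$.

By (5) and the triangle inequality, the true margin $w$ belongs to $\mathcal W(g)$, whichever $g\in V$ is chosen. So the loss bounds $\int(u-v)w\,dP_X$. Summing over the rounds, the final weights satisfy
$$\int(1-u)w\,dP_X\le C\rho_n\ln^4(n/\delta).$$

At termination, $r\le16(\eta+1/n)$ and $U_c=\bigcup_{h\in V}D_h$. Use $uw$ as the weight function in the definition of $\Phi$. By (5) and Lemma 3(a),
$$\mu_{uw}(U_c)\le\Phi(r)\le16\,\Phi(\eta+1/n).$$
Adding the last two displays proves the theorem. ∎

### A.4 THE LOWER BOUND

*Proof of Theorem 2.* For $w:\mathcal X\to[0,1]$, let $P^w$ have marginal $P_X$ and labelling function $\frac12+(h^*-\frac12)w$. Its margin is $w$, and $h^*$ is a Bayes classifier. The excess risk of $h$ is $\mu_w(D_h)$. Let $R$ be the supremum in the theorem. We bound it by each term separately.

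**1. The term $\Phi$.** Fix $w$. Let $x\in D_h$, where $\mu_w(D_h)\le\eta+1/(4n)$. Scale $w$ down on $D_h$, if necessary, to obtain $w'$ with $\mu_{w'}(D_h)\le\eta$ and $\|w-w'\|_1\le1/(4n)$.

Then $h$ is a target for $P^{w'}$. Samples of size $n$ from $P^w$ and $P^{w'}$ are within total variation $1/8$. So under $P^w$, the set $c(x)$ omits $h^*(x)$ with probability at most $1/8$, and omits $h(x)$ with probability at most $1/4$. Thus $\Pr[x\in U_c]\ge5/8$. Integrating against $\mu_w$ and taking the supremum over $w$ gives
$$R\ge\tfrac58\,\Phi\big(\eta+\tfrac1{4n}\big)\ge\tfrac18\,\Phi(\eta+1/n).$$

**2. A valid learner learns unions.** For $D\in\mathcal U$ and $\kappa\in(0,1/2]$, let $P_D=P^{w}$ with $w=\kappa\mathbf 1_{\mathcal X\setminus D}$. Every $x\in D$ lies in some $D_h\subseteq D$, and such an $h$ is also a Bayes classifier for $P_D$. Hence
$$\Pr[x\in U_c]\ge3/4\ \text{ for }x\in D,\qquad\mathbb E\,P_X(U_c\setminus D)\le R/\kappa.$$

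Run the learner on $q=\lceil8\ln(16n)\rceil$ independent samples. Let $\hat U$ consist of the points where more than half of the runs are trivial. Apply Hoeffding's inequality at the points of $D$ and Markov's inequality at the other points. This gives
$$\mathbb E\,P_X(\hat U\triangle D)\le\frac1{16n}+\frac{2R}\kappa .\tag{6}$$

**3. A local packing.** Fix $\varepsilon\ge1/n$ and a finite $\varepsilon$-separated family $\mathcal P_0\subseteq\mathcal U$ of size $M'\ge2$. Let $\mathcal P_{j+1}$ be a maximal $2^{j+1}\varepsilon$-separated subset of $\mathcal P_j$. Since $2^T\varepsilon>1$, we have $|\mathcal P_T|=1$. So some $j$ satisfies $|\mathcal P_j|/|\mathcal P_{j+1}|\ge(M')^{1/T}$.

Put $\varepsilon'=2^j\varepsilon$. Every member of $\mathcal P_j$ is within $2\varepsilon'$ of a member of $\mathcal P_{j+1}$. By the pigeonhole principle, there are $N\ge\max\{2,(M')^{1/T}\}$ members of $\mathcal U$ whose pairwise distances lie in $[\varepsilon',4\varepsilon']$.

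**4. The term $\rho_n$.** For $\kappa\le1/2$, the KL divergence between $\mathrm{Ber}(\frac12)$ and $\mathrm{Ber}(\frac{1\pm\kappa}2)$ is at most $\kappa^2$ in either direction. The laws of $qn$ examples from the $N$ distributions $P_D$ therefore have pairwise divergences at most $4\varepsilon'\kappa^2qn$. Choose
$$\kappa=\min\left\{\frac12,\sqrt{\frac{\ln N}{32\,\varepsilon'qn}}\right\}.$$

Apply Lemma 2 to the test that selects the member nearest to $\hat U$. An error implies $P_X(\hat U\triangle D)\ge\varepsilon'/2$. So for some $D$, the left side of (6) is at least $\varepsilon'/8$. Since $\varepsilon'\ge1/n$,
$$R\ge\frac{\kappa\varepsilon'}{32}\ge\frac1{32}\min\left\{\frac\varepsilon2,\sqrt{\frac{\varepsilon\ln M'}{32\,qTn}}\right\}.$$
Here $qT=O(\ln^2n)$. Taking suprema over $M'$ and $\varepsilon$ gives $R=\Omega(\rho_n/\ln n)$. Together with Step 1, this proves the theorem. ∎

### A.5 CONSEQUENCES AND THE EXAMPLE

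*Proof of Corollary 1.* The class $\mathcal H_B=\{h\mathbf 1_B:h\in\mathcal H\}$ has disagreement regions $D_h\cap B$. If all labels outside $B$ are replaced by $0$, then $h^*\mathbf 1_B$ is a target whenever $h^*$ was one.

Run Algorithm 1 on this problem for each $B$, with confidence parameter $\delta/|\mathcal B|$. At $x$, intersect the coverage sets of the regions containing $x$. Return $\{0,1\}$ if there is no such region or the intersection is empty. A union bound proves the first claim.

Conversely, take a weakly valid learner for $\mathcal H$. Replace its input labels outside $B$ by fair coins, and its outputs outside $B$ by $\{0\}$. The result is weakly valid for $\mathcal H_B$. Its cost equals the original learner's cost on $B$ under the modified distribution. If $h^*\mathbf 1_B$ was a Bayes classifier before the modification, then $h^*$ is one afterwards. Apply Theorem 2 to $\mathcal H_B$. ∎

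The next lemma bounds both complexity terms by a single covering number.

**Lemma 7.** Suppose there are $N$ measurable sets such that every $D\in\mathcal U$ is contained in one of them, say $F$, with $P_X(F\setminus D)\le\varepsilon$. Then
$$M(3\varepsilon)\le N,\qquad\Phi(r)\le2\varepsilon+2r(1+\log_2N).$$

*Proof.* Two members of $\mathcal U$ assigned to the same set are within distance $2\varepsilon$. This gives the first claim.

For the second, fix $w$ and let $E$ be the union in the definition of $\Phi(r)$. We may assume $z=\mu_w(E)>0$. Draw $j=\lfloor\log_2N\rfloor+1$ independent points from the normalized restriction of $\mu_w$ to $E$.

These points lie in some $D\in\mathcal U$ with $\mu_w(D)\le jr$. Hence they all lie in one of the $N$ sets whose $\mu_w$-mass is at most $jr+\varepsilon$. A union bound gives $1\le N((jr+\varepsilon)/z)^j$. Therefore $z\le2(jr+\varepsilon)$. ∎

*Proof of Corollary 2.* We use three classical bounds, valid for $d\ge2$ and small $\varepsilon$ [Dudley, 1974, Bronshtein, 1976; for the upper bounds see van der Vaart and Wellner, 1996, Section 2.7]:

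- The convex subsets of $[0,1]^d$ have $L_1$ bracketing entropy $O(\varepsilon^{-(d-1)/2})$.
- Uniformly bounded, uniformly Lipschitz convex functions on $[0,1]^{d-1}$ have supremum-norm entropy $O(\varepsilon^{-(d-1)/2})$.
- The compact convex subsets of a ball in $\mathbb R^d$ have $L_1$ packing entropy $\Omega(\varepsilon^{-(d-1)/2})$.

For the upper bound, split a member of $\mathcal U$ into a union over halfspaces and a union over smooth classifiers. Within each of $\{h^*=0\}$ and $\{h^*=1\}$, the first union is the complement of a convex set.

Up to its boundary, the second union is determined by the supremum $\overline f$ and infimum $\underline f$ of its boundary functions. Both $\overline f(z)+\Gamma\|z\|^2/2$ and $-\underline f(z)+\Gamma\|z\|^2/2$ are convex, bounded and Lipschitz, with constants depending on $d$ and $\Gamma$.

Lemma 7 therefore applies with $\ln N=O(\varepsilon^{-(d-1)/2})$. This yields
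$$\rho_n=O\big(n^{-\min\{1/2,\,2/(d+1)\}}\big),\qquad\Phi(r)=O\big(r^{2/(d+1)}\big).$$

For the lower bound, choose a ball $B_0$ in the cube on which $h^*$ is constant. The complement of a compact convex set $F\subseteq B_0$ is a union of rational halfspaces, which may be taken all closed or all open. So some $D\in\mathcal U$ has $D\cap B_0=B_0\setminus F$. The third entropy bound now gives the matching lower bound on $\rho_n$.

Finally, take $w=\mathbf 1_{B_0}$. The caps of $B_0$ of volume at most $\eta$ cover a shell of volume $\Omega(\eta^{2/(d+1)})$, which bounds $\Phi(\eta)$ from below. Theorems 1 and 2 complete the proof. ∎

*Proof of Corollary 3.* The cost never exceeds one, so for the upper bound assume $s<\infty$. If $\mathcal U$ shatters a finite set, then each singleton of that set is the trace of a single $D_h$. Hence $\mathcal U$ has VC dimension at most $s$. The packing bound of Haussler [1995] gives $\ln M(\varepsilon)=O(s\ln(2/\varepsilon))$ for $\varepsilon\le1$. So $\rho_n=O(\sqrt{s/n})$.

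Given finitely many sets $D_h$, take a minimal subfamily with the same union. Each member has a point that belongs to no other, and these points form a star set. The subfamily thus has at most $s$ members. Passing to countable unions gives $\Phi(r)\le sr$, as in Hanneke and Yang [2015].

For the lower bound, let $P_X$ be uniform on a star set of size $m=\min\{s,n\}$, and let $h^*=h_0$. Then $\mathcal U$ shatters this set. The Gilbert–Varshamov bound gives $\ln M(1/4)\ge m/8$, so $\rho_n=\Omega(\sqrt{m/n})$.

For $\eta>0$, take instead $m=\min\{s,\lceil1/\eta\rceil\}$ and $w\equiv\min\{1,m\eta\}$. This gives $\Phi(\eta)\ge\min\{1,s\eta\}$. ∎

*Proof of Example 1.* The second claim follows from Theorem 1 and the bounds in the proof of Corollary 2.

For the first, fix a small constant $\gamma>0$. Let $x\in B$ be within $\gamma n^{-1/(d+1)}$ of the boundary of $B$. Some $h\in\mathcal H_{\rm lin}$ with $h(x)=1$ cuts from $B$ a cap of volume $O(\gamma^{(d+1)/2}n^{-1/2})$. The part of $\{h=1\}$ outside $B$ has mass bounded below by a constant depending only on $d$.

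Thus $n(L_S(h)-L_S(h^*))$ is a sum of $n$ i.i.d. variables in $\{-1,0,1\}$. Their mean is $O(\gamma^{(d+1)/2}n^{-1/2})$, and their variance is bounded away from zero. By the Berry–Esseen theorem, for small $\gamma$ and large $n$ the sum is nonpositive with probability at least $1/3$.

If this happens and $h^*\in V_t$, then $h\in V_t$ and $c(x)$ is trivial. So $\Pr[x\in U_c]\ge1/3-1/8$. These points $x$ have margin one and total mass $\Omega(n^{-1/(d+1)})$. ∎
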